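# Polynomial Integrality Gaps for Hypergraph Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lovász-extension relaxation of Chekuri and Ene for Hypergraph Labeling, the hypergraph version of uniform metric labeling. An instance has $n$ vertices, $k$ labels and hyperedges of size at most $\Delta$. The integrality gap is at most $\min\{\Delta,k\}$. Known examples nearly attain this bound, but they have exponentially many vertices and give only $\Omega(\log n)$.

For every fixed $\varepsilon>0$ we construct instances with $\Delta=k+1$ and $n=k^{O(1/\varepsilon)}$ whose gap is at least $\Delta^{1/2-\varepsilon}$. The same construction gives a gap of $n^{1/11}$. For instances of polynomial size the exponent $1/2$ is optimal: we prove that the gap is always $O(\sqrt{\Delta}\log n)$ and $O(\sqrt{k\log n})$. The second bound is tight up to a factor $O(\log k)$ when $k^{2\log k}\le n\le 2^k$. It also implies a bound of $O(\sqrt{n\log n})$, which rules out the $\Omega(n)$ gap stated by Chekuri and Ene.

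## 1 Introduction

This paper concerns a special case of the submodular cost allocation problem of Chekuri and Ene [3].

**Hypergraph Labeling.** The input is a hypergraph $(V,\mathcal E)$ with weights $w(e)\ge0$, a set $[k]$ of labels, and a cost $c(v,i)\ge 0$ for giving label $i$ to vertex $v$. A labeling *cuts* a hyperedge if it is not constant on it. We want to minimize the assignment cost plus the weight of the cut hyperedges. A vertex *forbids* a label if the corresponding cost is infinite (a large finite cost works equally well).

We write $n=|V|$ and let $\Delta$ be the largest hyperedge size. We assume $n,\Delta\ge2$. The symbol $\log$ denotes the base 2 logarithm, and $H_n$ is the $n$-th harmonic number.

In the framework of [3], the set $A$ of vertices with label $i$ pays $f_i(A)=g_i(A)+h(A)$. Here $g_i(A)=\sum_{v\in A}c(v,i)$. Each hyperedge has a fixed representative vertex, and $h(A)$ is the weight of the hyperedges whose representative lies in $A$ but which are not contained in $A$.

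**The relaxation.** Replacing each $f_i$ by its Lovász extension $\hat f_i$ gives the following program [3].

> **LE-Rel**
> $$\min\ \sum_{v,i}c(v,i)\,x(v,i)+\sum_{e}w(e)\,d(e),\qquad\text{where } d(e)=1-\sum_{i=1}^k\min_{v\in e}x(v,i),$$
> $$\text{subject to}\quad\sum_{i=1}^k x(v,i)=1\ \ \forall v,\qquad x(v,i)\ge0\ \ \forall v,i.$$

The *gap* of an instance is the ratio of its integral optimum $\mathrm{OPT}$ to its fractional optimum $\mathrm{OPT}_{\rm frac}$.

Among all random labelings of $e$ with marginals $x$, the smallest possible probability of cutting $e$ is exactly $d(e)$. So for this problem LE-Rel coincides with the Basic LP of [5], and our results apply to both.

### 1.1 Previous bounds on the gap

Chekuri and Ene showed that the rounding of Kleinberg and Tardos [7] loses a factor of at most $\Delta$. It also loses at most $k$. When the $g_i$ are monotone submodular, they obtained $O(\Delta+\log n)$.

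Ene and Vondrák [4] proposed a gap instance on the lattice points of a simplex, and Mirzakhani and Vondrák [11] proved the coloring lemma needed to analyze it. For a parameter $q$, the instance has $\Delta=k$ and $n=\binom{q+k-1}{k-1}$, and it gives the ratio $q(k-1)/(q+k-2)$. This tends to $k-1$ as $q$ grows, but it is at most $\min\{q,k-1\}\le\log n$. We know of no earlier valid lower bound that grows faster than $\log n$.

Section 3 of the arXiv version of [3] states that the gap can be $\Omega(n)$. The example in Section 4 of that paper would imply this, but its fractional cost is miscalculated for $\Delta\ge3$. The example is the complete $\Delta$-uniform hypergraph on $[k]$, where vertex $i$ forbids label $i$ and $x(i,j)=1/(k-1)$ for $j\ne i$. Each hyperedge is charged $1/(k-1)$ there, whereas
$$d(e)=1-\frac{k-\Delta}{k-1}=\frac{\Delta-1}{k-1}.$$
The integral optimum cuts a $\Delta/k$ fraction of the hyperedges, so the ratio is below 2. The approximation guarantees of [3] are not affected. The dependence of the gap on $n$, however, was left anywhere between $\log n$ and $n$.

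### 1.2 Overview of Results and Techniques

Our main result is that the gap is polynomial.

**Theorem 1.1.** *Hypergraph Labeling has the following instances.*

- *(a) For every $\varepsilon\in(0,1/2)$ and every sufficiently large power of two $k$: an instance with $k$ labels, $\Delta=k+1$, $n\le k^{2+1/\varepsilon}$ and gap at least $\Delta^{1/2-\varepsilon}$.*
- *(b) For every sufficiently large $n$: an instance with $n$ vertices and gap at least $n^{1/11}$.*
- *(c) For every sufficiently large $k$ and every $n$ with $k^{2\log k}\le n\le2^k$: an instance with $k$ labels, $n$ vertices and gap $\Omega(\sqrt{k\log n}/\log k)$.*

The square roots in this theorem cannot be improved.

**Theorem 1.2.** *The gap of LE-Rel for Hypergraph Labeling is*
$$O\Big(\min\big\{\sqrt\Delta\,\log n,\ \sqrt{k\log n},\ \sqrt{n\log n}\big\}\Big).$$
*If the $g_i$ are non-negative monotone submodular functions, the same bound holds with an additional term $O(\log n)$.*

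Thus, when $n$ is polynomial in $\Delta$, the factor $\Delta$ of [3] can be lowered to $\Delta^{1/2+o(1)}$. No smaller exponent holds against LE-Rel for all polynomials. The same is true for $k$. These are statements about the relaxation, and we make no claim about hardness of approximation.

**The construction.** Consider a hyperedge with $M$ vertices and a set of $M$ labels. Each vertex forbids all of these labels except one, its *private* label. As with the lattice cells of [4, 11], the relaxation pays very little for this hyperedge, about $1/k$. Yet for $M$ of the $k$ labels, using that label wherever it is allowed cuts the hyperedge.

An integral solution could avoid this cost by never using private labels. We prevent that with larger hyperedges. Each contains a vertex with private label $i$ for every $i$, although its vertices together forbid few labels. The difficulty is to fit both kinds of hyperedge on polynomially many vertices. We do so by reading labels from a short seed, as in the generator of Nisan and Wigderson [12].

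**The roundings.** We discard some of the fractional mass and round what remains. For the bound in $k$, we cluster the vertices and cap each coordinate slightly below its value at the cluster center. For the bound in $\Delta$, we remove a label from a vertex when the label is scarce around that vertex at two scales that differ by a factor of about $\sqrt\Delta$.

**Other Related Work.** The objective is known in computer vision as the $P^n$ Potts model [8]. The factor $\Delta$ also appears in work of Angel and Spinka [1] on coupling many random variables. Ene and Vondrák [4] gave an $O(k\log n)$-approximation for monotone $g_i$ and arbitrary submodular $h$.

Several of our tools are borrowed. The overlap condition in Lemma 2.2 is an averaged form of the weak designs of Raz, Reingold and Vadhan [13]. The clustering in Section 3.1 and its analysis are due to Calinescu, Karloff and Rabani [2]. The averaging in Section 3.2 is in the spirit of the exponential mechanism [10] and of gentle partitions of unity [9]. Its cost telescopes over scales as in [6].

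## 2 The Integrality Gap Construction

All three parts of Theorem 1.1 come from one family of instances. The case $L=1$ suffices for parts (a) and (b).

**Theorem 2.1.** *Let $\ell,L,m\ge1$ and $b\ge2$ be integers, and put $k=2^\ell$ and $M=Lm$. Suppose that*
$$2\le M\le k/2\qquad\text{and}\qquad Lm^2(1+1/b)^\ell\le k. \tag{1}$$
*Then there is an instance with $k$ labels, $\Delta=k+1$, at most $(M+1)k^{bL}$ vertices, and gap at least $M/6$.*

A *transversal* of an $\ell\times b$ matrix is a set of entries containing exactly one entry of each row.

**Lemma 2.2.** *There are transversals $J_1,\dots,J_m$ such that*
$$\frac1m\sum_{t=1}^m\sum_{s\ne t}2^{|J_s\cap J_t|}\le\frac kM .$$

**Proof:** Choose the transversals independently and uniformly. Two of them agree in each row with probability $1/b$, independently across rows. Hence $\mathbb E\,2^{|J_s\cap J_t|}=(1+1/b)^\ell$ for $s\ne t$. The left side has expectation at most $m(1+1/b)^\ell$, which is at most $k/M$ by (1). ∎

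**Seeds and lines.** The labels are the strings in $\{0,1\}^\ell$. A *seed* is a tuple $\sigma=(\sigma_1,\dots,\sigma_L)$ of binary $\ell\times b$ matrices, so there are $N=k^{bL}$ seeds. A *position* is a pair $(p,t)\in[L]\times[m]$. Let $\pi_{p,t}(\sigma)$ be the label obtained by reading the entries $J_t$ of $\sigma_p$ from top to bottom.

A *line of type $(p,t)$* is a set of $k$ seeds obtained by fixing all bits except the entries $J_t$ of the $p$-th matrix. We regard the type as part of the line, so there are $MN/k$ lines. On a line of type $(p,t)$:

- $\pi_{p,t}$ takes every value exactly once;
- $\pi_{p,s}$ takes $2^{|J_s\cap J_t|}$ values;
- $\pi_{q,s}$ is constant for $q\ne p$.

**Vertices.** For each seed $\sigma$ and position $(p,t)$ there is a vertex $v(\sigma,p,t)$. It forbids the labels $\pi_{q,s}(\sigma)$ for all $(q,s)\ne(p,t)$.

For each seed $\sigma$ and each $P\subseteq[L]$ of size 1 or 2 there is a *hub* $u(\sigma,P)$. It forbids the labels $\pi_{q,s}(\sigma)$ for all $q\notin P$ and all $s$. We identify $u(\sigma,P)$ with $u(\sigma',P)$ when $\sigma_q=\sigma'_q$ for all $q\notin P$. For $L=1$ there is a single hub, and it forbids nothing.

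Every label that is not forbidden has cost zero.

**Hyperedges.** There are three families. Within each family all hyperedges have the same weight.

- *Blocks*, of total weight $k/M$. The block of a seed $\sigma$ consists of the $M$ vertices $v(\sigma,p,t)$.
- *Line hyperedges*, of total weight 1. For a line of type $(p,t)$, take the $k$ vertices $v(\sigma,p,t)$ with $\sigma$ on the line. Add the hub $u(\sigma,\{p\})$, which is the same for all these $\sigma$. We call it the hub of the line.
- *Links*, of total weight 1. The link of a hub $u(\sigma,\{p\})$ consists of that hub and the hubs $u(\sigma,\{p,q\})$ for $q\neq p$.

**Lemma 2.3.** $\mathrm{OPT}_{\rm frac}\le6/M$.

**Proof:** Let $F(v)$ be the set of labels that $v$ forbids, so $|F(v)|\le M\le k/2$. Let $x(v,\cdot)$ be uniform on the other labels. The assignment cost is zero.

For a hyperedge $e$, put $F(e)=\bigcup_{v\in e}F(v)$ and $a=\min_{v\in e}|F(v)|$. Then
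$$d(e)=1-\frac{k-|F(e)|}{k-a}=\frac{|F(e)|-a}{k-a}\le\frac2k\max_{v\in e}|F(e)\setminus F(v)|.$$

In a block, $F(e)\setminus F(v)$ has at most one element. The blocks therefore cost at most $(k/M)(2/k)=2/M$.

In a line hyperedge of type $(p,t)$, every vertex forbids all labels that the hub forbids. Every other label of $F(e)$ is a value of some $\pi_{p,s}$, $s\ne t$, on the line. So $d(e)\le\frac2k\sum_{s\ne t}2^{|J_s\cap J_t|}$. All types have the same number of lines, and by Lemma 2.2 this family costs at most $2/M$.

In a link, $|F(e)\setminus F(v)|\le m$, and $m\le k/M$ by (1). The links also cost at most $2/M$. ∎

**Lemma 2.4.** $\mathrm{OPT}\ge1$.

**Proof:** Fix a labeling in which no vertex receives a label it forbids. Let $\alpha$ be the weight of the line hyperedges and links that it cuts. Call a line *good* if neither its hyperedge nor the link of its hub is cut. Each hub $u(\sigma,\{p\})$ is the hub of the same number of lines, so at least $(1-\alpha)MN/k$ lines are good.

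Consider a good line of type $(p,t)$, and let $i$ be the common label of its hyperedge. Exactly one seed $\sigma$ on the line has $\pi_{p,t}(\sigma)=i$. We say that the line *selects* $\sigma$. The vertex $v(\sigma,p,t)$ has label $i$, and every other vertex in the block of $\sigma$ forbids $i$. Since $M\ge2$, this block is cut.

Suppose that a second good line also selects $\sigma$. Lines of the same type are disjoint, so it has a type $(q,s)\ne(p,t)$. If $q=p$, the two lines have the same hub. If $q\ne p$, the links of their hubs are uncut and both contain $u(\sigma,\{p,q\})$. In either case the hyperedge of the second line also has label $i$. Then $v(\sigma,q,s)$ has the label $i=\pi_{p,t}(\sigma)$, which it forbids. This is a contradiction.

Hence distinct good lines select distinct seeds, and at least $(1-\alpha)MN/k$ blocks are cut. Each block has weight $k/(MN)$. The total cost is at least $\alpha+(1-\alpha)=1$. ∎

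**Proof of Theorem 2.1:** The bound on the gap follows from Lemmas 2.3 and 2.4. The three kinds of hyperedge have sizes $M$, $k+1$ and $L$, so $\Delta=k+1$. There are $MN$ vertices $v(\sigma,p,t)$. The number of hubs is $LN/k^b+\binom L2N/k^{2b}$, which is at most $N$. ∎

**Proof of Theorem 1.1:** For (a) and (b), take $L=1$ and $m=\lfloor k^{1/2-\delta}\rfloor$, where $\delta=\frac12\log(1+1/b)$. Since $(1+1/b)^\ell=k^{2\delta}$, condition (1) holds for large $k$.

For (a), let $b=\lceil1/\varepsilon\rceil$. Then $\delta\le0.73\,\varepsilon$, so $m/6\ge(k+1)^{1/2-\varepsilon}$ for large $k$. There are at most $k^{b+1}\le k^{2+1/\varepsilon}$ vertices.

For (b), let $b=2$. Then $m=\lfloor k^\gamma\rfloor$ with $\gamma=\frac12\log\frac43>\frac15$. Take the largest power of two $k$ with $2k^{2+\gamma}\le n$, and add isolated vertices to reach $n$. The gap is $\Omega(n^{\gamma/(2+\gamma)})$, and $\gamma/(2+\gamma)>1/11$.

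For (c), suppose first that $k=2^\ell$. Take
$$b=\ell,\qquad L=\Big\lfloor\frac{\log n}{2\ell^2}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{k/(3L)}\Big\rfloor .$$
The assumptions on $n$ give $1\le L\le k/3$. Hence $m\ge1$ and $\frac12\sqrt{kL/3}\le M\le k/3$. Since $(1+1/\ell)^\ell<3$, condition (1) holds for large $k$. There are at most $k^{\ell L+1}\le2^{2\ell^2L}\le n$ vertices, and we add isolated ones as before. The gap is $\Omega(\sqrt{kL})=\Omega(\sqrt{k\log n}/\log k)$.

For general $k$, let $k'$ be the largest power of two not exceeding $k$. Apply the above to $k'$ and $\min\{n,2^{k'}\}$, add isolated vertices, and let every vertex forbid the extra labels. This loses only a constant factor. ∎

## 3 Rounding the Relaxation

Fix a feasible solution $x$. Write $a^+=\max\{a,0\}$, and let
$$\rho(u,v)=\tfrac12\sum_i|x(u,i)-x(v,i)|=\sum_i\big(x(u,i)-x(v,i)\big)^+=1-\sum_i\min\{x(u,i),x(v,i)\}.$$
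This is a pseudometric on $V$. For $u,v\in e$ and every label $i$,
$$|x(u,i)-x(v,i)|\le\rho(u,v)\le d(e). \tag{2}$$

For a function $z:V\times[k]\to\mathbb R$, define
$$\operatorname{osc}_e(z)=\sum_i\Big(\max_{v\in e}z(v,i)-\min_{v\in e}z(v,i)\Big).$$
The oscillation of a pointwise minimum or maximum of finitely many functions is at most the sum of their oscillations.

Call $z$ a *trimming* of $x$ if $0\le z\le x$ and $\sum_iz(v,i)\ge1/4$ for every $v$. Both of our algorithms build a trimming and pass it to the procedure of [7].

> **KT-Rounding$(z)$**
> - Repeat until every vertex has a label:
>   - draw $i\in[k]$ and $\theta\in(0,1]$ uniformly at random;
>   - give label $i$ to each unlabeled $v$ with $z(v,i)\ge\theta$.

The next lemma adapts the analysis in [3, 7] to trimmings. It is proved in Appendix A. We write $\mathbf x_i$ for the vector $x(\cdot,i)$.

**Lemma 3.1.** *Let $z$ be a trimming of $x$, and let $(A_1,\dots,A_k)$ be the output of KT-Rounding$(z)$.*

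- *(i) $\Pr[v\in A_i]\le4x(v,i)$ for all $v$ and $i$.*
- *(ii) $\Pr[e\text{ is cut}]\le4\operatorname{osc}_e(z)$ for every hyperedge $e$.*
- *(iii) If the $g_i$ are monotone submodular with $g_i(\emptyset)=0$, then $\mathbb E\sum_ig_i(A_i)\le O(\log n)\sum_i\hat g_i(\mathbf x_i)$.*

### 3.1 An $O(\sqrt{k\log n})$ bound

> **Cap-Rounding**
> - If $k<H_n$, return KT-Rounding$(x)$.
> - Let $\eta=\frac14\sqrt{H_n/k}$.
> - Draw a uniform radius $R\in[0,\eta]$ and an independent uniform ordering of $V$.
> - For each $v$, let its *center* $v^*$ be the first vertex in the ordering with $\rho(v^*,v)\le R$.
> - Set $z(v,i)=\min\big\{x(v,i),\ (x(v^*,i)-\frac1{2k})^+\big\}$.
> - Return KT-Rounding$(z)$.

When $k\ge H_n$ we have $\eta\le1/4$, and so
$$\sum_iz(v,i)\ge\sum_i\Big(\min\{x(v,i),x(v^*,i)\}-\frac1{2k}\Big)=\frac12-\rho(v^*,v)\ge\frac14 .$$
Thus $z$ is always a trimming.

**Theorem 3.2.** *Cap-Rounding cuts each hyperedge $e$ with probability at most $8\sqrt{kH_n}\,d(e)$.*

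We use two lemmas, both for the case $k\ge H_n$.

**Lemma 3.3.** *The probability that the vertices of $e$ do not all have the same center is at most $H_n\,d(e)/\eta$.*

**Proof:** Number the vertices $u_1,\dots,u_n$ so that $\rho_j=\min_{v\in e}\rho(u_j,v)$ is nondecreasing. Let $u_j$ be the first vertex in the random ordering whose ball of radius $R$ meets $e$. If this ball contains $e$, then $u_j$ is the center of every vertex of $e$.

Otherwise $R\in[\rho_j,\rho_j+d(e))$ by (2), and $u_j$ precedes $u_1,\dots,u_{j-1}$ in the ordering. For a fixed $j$, these two events are independent and have probabilities at most $d(e)/\eta$ and $1/j$. Summing over $j$ gives the claim. ∎

**Lemma 3.4.** *If $d(e)\le\eta$ and all vertices of $e$ have the same center $u$, then $\operatorname{osc}_e(z)\le4k\eta\,d(e)$.*

**Proof:** Put $l_i=\min_{v\in e}x(v,i)$ and fix $v\in e$. Then
$$\sum_i(x(u,i)-l_i)^+\le\sum_i(x(u,i)-x(v,i))^++\sum_i(x(v,i)-l_i)\le\eta+d(e)\le2\eta .$$
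The function $z(\cdot,i)$ is constant on $e$ unless $x(u,i)-l_i>1/(2k)$. By the inequality above, at most $4k\eta$ labels have this property. By (2), each of them contributes at most $d(e)$ to the oscillation. ∎

**Proof of Theorem 3.2:** If $k<H_n$, then (2) gives $\operatorname{osc}_e(x)\le k\,d(e)\le\sqrt{kH_n}\,d(e)$, and Lemma 3.1(ii) applies.

Now let $k\ge H_n$. If $d(e)\le\eta$, then Lemmas 3.1(ii), 3.3 and 3.4 bound the probability by
$$(H_n/\eta+16k\eta)\,d(e)=8\sqrt{kH_n}\,d(e).$$
If $d(e)>\eta$, this expression exceeds 1 and there is nothing to prove. ∎

### 3.2 An $O(\sqrt\Delta\log n)$ bound

For each integer $j\ge0$ we average $x$ at scale $2^{-j}$. Define
$$\mu_j(v,v')=\frac{\exp(-2^j\rho(v,v'))}{\sum_{v''\in V}\exp(-2^j\rho(v,v''))},$$
$$x^j(v,i)=\sum_{v'}\mu_j(v,v')\,x(v',i),\qquad r_j(v)=\sum_{v'}\mu_j(v,v')\,\rho(v,v').$$
Each $x^j(v,\cdot)$ is a probability vector. By convexity,
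$$\sum_i\big(x(v,i)-x^j(v,i)\big)^+=\sum_i\big(x^j(v,i)-x(v,i)\big)^+\le r_j(v). \tag{3}$$

Let $\Lambda=2\ln n$. Let $s$ and $j_0$ be the positive integers with $\sqrt\Delta\le2^s<2\sqrt\Delta$ and $2\Lambda\le2^{j_0}<4\Lambda$. The maxima, minima and infima below are taken pointwise.

> **Two-Scale-Rounding**
> - For $j\ge j_0$, set $y^j=\max\{x^j,x^{j+s}\}$.
> - Set $z=\min\{x,\ \inf_{j\ge j_0}y^j\}$.
> - Return KT-Rounding$(z)$.

**Theorem 3.5.** *The function $z$ is a trimming of $x$, and Two-Scale-Rounding cuts each hyperedge $e$ with probability $O(\sqrt\Delta\log n)\,d(e)$.*

We first show that fine averages are close to $x$, and that coarse averages vary little on a hyperedge.

**Proposition 3.6.** *For every vertex $v$, $\sum_{j\ge0}2^jr_j(v)\le\Lambda$. In particular, $\sum_{j\ge t}r_j(v)\le2^{-t}\Lambda$ for every integer $t\ge0$.*

**Proof:** For $\beta\ge0$, let $\varphi(\beta)=\ln\sum_{v'}\exp(-\beta\rho(v,v'))$. This function is convex. It takes values in $[0,\ln n]$, because every term is at most 1 and the term $v'=v$ equals 1. We have $r_j(v)=-\varphi'(2^j)$, so convexity gives
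$$2^{j-1}r_j(v)\le\varphi(2^{j-1})-\varphi(2^j).$$
The sum of the right sides telescopes to at most $\ln n$. ∎

**Proposition 3.7.** *If $u\in e$ and $2^jd(e)\le1/2$, then $\operatorname{osc}_e(x^j)\le16\cdot2^jr_j(u)\,d(e)$.*

**Proof:** Put $\tau=2^jd(e)$ and let $v\in e$. By (2), replacing $u$ with $v$ changes the numerator and the denominator of $\mu_j(u,v')$ by a factor of at most $\exp(\tau)$ each. Since $2\tau\le1$,
$$|\mu_j(v,v')-\mu_j(u,v')|\le(\exp(2\tau)-1)\,\mu_j(u,v')\le4\tau\,\mu_j(u,v').$$
Both $\mu_j(u,\cdot)$ and $\mu_j(v,\cdot)$ sum to 1. Therefore
$$\begin{aligned}|x^j(v,i)-x^j(u,i)|&=\Big|\sum_{v'}\big(\mu_j(v,v')-\mu_j(u,v')\big)\big(x(v',i)-x(u,i)\big)\Big|\\&\le4\tau\sum_{v'}\mu_j(u,v')\,|x(v',i)-x(u,i)|.\end{aligned}$$
The last expression does not depend on $v$, so label $i$ contributes at most twice this amount to the oscillation. Summing over $i$ gives $16\tau\,r_j(u)$. ∎

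The next lemma is where the two scales are used.

**Lemma 3.8.** *If $d(e)\le1/(16\Lambda\sqrt\Delta)$, then $\operatorname{osc}_e(z)\le83\Lambda\sqrt\Delta\,d(e)$.*

**Proof:** Write $d=d(e)$. If $d=0$, all vertices of $e$ have the same vector $x(v,\cdot)$, and hence the same vector $z(v,\cdot)$. So assume $d>0$.

Let $t$ be the integer with $1/4<2^td\le1/2$. Then $2^t>4\Lambda\sqrt\Delta>2^{j_0+s-1}$, so $t-s\ge j_0$. Fix $u\in e$. Propositions 3.6 and 3.7 give
$$\begin{aligned}
A&:=\sum_{j=0}^t\operatorname{osc}_e(x^j)\le16\Lambda d,\\
B&:=\sum_{j\ge t-s}r_j(u)\le2^{s-t}\Lambda\le8\Lambda\sqrt\Delta\,d,\\
C&:=\sum_{v\in e}\ \sum_{j>t+s}r_j(v)\le\Delta\,2^{-t-s-1}\Lambda\le2\Lambda\sqrt\Delta\,d.
\end{aligned}$$

Let $z'=\min\{x,\inf_{j\ge t-s}y^j\}$. Then $z$ is the minimum of $z'$ and the functions $y^j$ with $j_0\le j<t-s$. These functions involve only $x^0,\dots,x^t$, each at most twice. Hence
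$$\operatorname{osc}_e(z)\le\operatorname{osc}_e(z')+2A. \tag{4}$$

We first bound $z'$ from above. We have $z'\le y^{t-s}=\max\{x^{t-s},x^t\}$. By (3), $\sum_iy^{t-s}(u,i)\le1+r_{t-s}(u)+r_t(u)\le1+B$. Also $\operatorname{osc}_e(y^{t-s})\le A$. Therefore
$$\sum_i\max_{v\in e}z'(v,i)\le1+A+B. \tag{5}$$

To bound $z'$ from below, we use $y^j\ge x^j$ for $t-s\le j\le t$, and $y^j\ge x^{j+s}$ for $j>t$. Put $l_i=\min_{v\in e}x(v,i)$. For every $v\in e$,
$$z'(v,i)\ge l_i-\sum_{j=t-s}^t\Big(x(u,i)-\min_{v'\in e}x^j(v',i)\Big)^+-\sum_{v'\in e}\ \sum_{j>t+s}\big(x(v',i)-x^j(v',i)\big)^+ .$$
Indeed, since $l_i\le x(u,i)$ and $l_i\le x(v,i)$, the right side is at most $x(v,i)$ and at most $x^j(v,i)$ for each $j$ appearing in either sum.

The right side does not depend on $v$, and we now sum it over $i$. The terms $l_i$ add up to $1-d$. By (3), index $j$ of the first sum contributes at most $r_j(u)+\operatorname{osc}_e(x^j)$, and the double sum contributes at most $C$. Thus
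$$\sum_i\min_{v\in e}z'(v,i)\ge1-d-A-B-C. \tag{6}$$

Combining (4), (5) and (6),
$$\operatorname{osc}_e(z)\le d+4A+2B+C\le(1+64\Lambda+18\Lambda\sqrt\Delta)\,d\le83\Lambda\sqrt\Delta\,d.\qquad∎$$

**Proof of Theorem 3.5:** Clearly $0\le z\le x$. We also have $z\ge x-\sum_{j\ge j_0}(x-x^j)^+$. By (3) and Proposition 3.6,
$$\sum_iz(v,i)\ge1-2^{-j_0}\Lambda\ge1/2,$$
so $z$ is a trimming.

If $d(e)\le1/(16\Lambda\sqrt\Delta)$, Lemmas 3.1(ii) and 3.8 bound the probability of cutting $e$ by $332\Lambda\sqrt\Delta\,d(e)$. For larger $d(e)$ this expression exceeds 1. ∎

### 3.3 Bounds on the integrality gap

**Proof of Theorem 1.2:** Apply Theorem 3.2 or Theorem 3.5 to an optimal fractional solution $x$. The expected assignment cost grows by a factor of at most 4, by Lemma 3.1(i). For monotone submodular $g_i$ it grows by $O(\log n)$, by Lemma 3.1(iii). Here we may assume $g_i(\emptyset)=0$, because subtracting these constants lowers both optima equally and cannot decrease the gap. This proves the bounds in $\Delta$ and in $k$.

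For the last bound, we reduce the number of labels to at most $n$. For each label $i$ and nonempty $S\subseteq V$, let $\lambda(i,S)$ be the measure of the set of $\theta\in(0,1]$ with $\{v:x(v,i)\ge\theta\}=S$. By the definition of the Lovász extension,
$$\sum_{i,S}\lambda(i,S)f_i(S)=\mathrm{OPT}_{\rm frac},\qquad\sum_{i}\sum_{S\ni v}\lambda(i,S)=1\quad\text{for all }v .$$
Minimize the first sum over non-negative $\lambda$ subject to these $n$ equations. A basic optimal solution $\lambda'$ has at most $n$ nonzero entries.

Form a new instance with one label for each pair $(i,S)$ in the support of $\lambda'$, and give that label the cost function $f_i$. Set $x'(v,(i,S))=\lambda'(i,S)$ if $v\in S$, and 0 otherwise. This is a feasible solution of value $\sum_{i,S}\lambda'(i,S)f_i(S)\le\mathrm{OPT}_{\rm frac}$.

By the bound in $k$, the new instance has a labeling of cost $O(\sqrt{n\log n})\,\mathrm{OPT}_{\rm frac}$. Finally, merge the labels that share the same $i$. This does not increase the cost, since each $f_i$ is subadditive. ∎

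Our bounds leave two points unsettled.

**Question 1.** As a function of $n$ alone, the worst gap lies between $n^{1/11}$ and $O(\sqrt{n\log n})$. What is the correct exponent?

**Question 2.** Can the bound $O(\sqrt\Delta\log n)$ be improved to $O(\sqrt{\Delta\log n})$?

## A Omitted proof from Section 3

**Proof of Lemma 3.1:** Say that a round $(i,\theta)$ *covers* $v$ if $z(v,i)\ge\theta$. Each round covers $v$ with probability $\frac1k\sum_iz(v,i)\ge\frac1{4k}$. A vertex takes its label from the first round that covers it.

(i) That round has label $i$ with probability $z(v,i)/\sum_{i'}z(v,i')\le4x(v,i)$.

(ii) A round covers some vertex of $e$ with probability at least $1/(4k)$. It covers some but not all of $e$ with probability $\operatorname{osc}_e(z)/k$. The hyperedge can be cut only if the first round that covers one of its vertices fails to cover all of them. This has probability at most $4\operatorname{osc}_e(z)$.

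(iii) Charge the round $(i,\theta)$ the amount $g_i(\{v:x(v,i)\ge\theta\})$. Since $z\le x$ and each $g_i$ is monotone and subadditive, the total charge is at least $\sum_ig_i(A_i)$. Given that a round takes place, its expected charge is $\frac1k\sum_i\hat g_i(\mathbf x_i)$.

Let $T$ be the number of rounds. A union bound gives $\Pr[T>t]\le n\exp(-t/(4k))$, so $\mathbb E\,T=O(k\log n)$. The expected total charge is $\mathbb E\,T\cdot\frac1k\sum_i\hat g_i(\mathbf x_i)$, and the claim follows. ∎
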